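\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cm}{c_{\min}}
\newcommand{\Gm}{G_{\max}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Budget-Constrained Adversarial Bandits with Multiple Plays:\\
The Exact Competitive Ratio and the Exact Budget for No Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the adversarial bandit problem in which $K$ of $N$ arms are played in every round, each played arm returns a reward in $[0,1]$ and charges a cost in $[\cm,1]$, and play stops when the budget runs out. The benchmark is the best fixed action with budget $B$. Regret of order $\sqrt B$ has been claimed for this model. It cannot be achieved, and we determine what can, for every family of admissible $K$-sets and every $\cm<1$.

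First, if the player also has budget $B$, the optimal competitive ratio is exactly the length of the longest sequence of actions in which each action contains a new arm. This number is $N-K+1$ when all $K$-sets are admissible. The optimal algorithm never looks at a reward.

Second, there is a sharp threshold $\kappa$ for the player's budget. Budget $\kappa B$ gives regret $\tilde O(\sqrt{NB/\cm})$ with high probability, while every smaller multiple of $B$ leaves linear regret. We compute $\kappa$ exactly for single plays and within a factor $8$ for multiple plays. Below the threshold, the largest fraction of the benchmark that budget $\alpha B$ secures with high probability is exactly $(\alpha-1)/(\kappa-1)$.
\end{abstract}

\section{Introduction}
In the adversarial multi-armed bandit problem, a player repeatedly selects an arm and sees only the reward of that arm. Although the rewards are arbitrary, \texttt{Exp3} earns nearly as much over $T$ rounds as the best fixed arm, with a shortfall (the regret) of order $\sqrt T$ \cite{Auer}. The same is true when $K$ arms are selected at once \cite{Uchiya}.

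An advertiser who buys several placements per page, or a requester who hires several workers per task, is usually limited by money and not by a number of rounds. Zhou and Tomlin \cite{ZT} modeled this by attaching an adversarial cost to every arm and ending the game when a budget $B$ is spent. Two features distinguish their model: there is no horizon, and no round can be skipped. They stated that a variant of \texttt{Exp3} has regret $O(\sqrt{NB\log(N/K)})$ against the best fixed set of arms, and they asked how the regret depends on $K$. A similar bound was later stated for single plays \cite{Rangi}, and it has been cited as evidence that a single budget without a horizon is an easy case \cite{ISSS}.

Both analyses treat the stopping times of the player and of the benchmark as essentially equal. These times can differ by $\Omega(B)$, and our lower bounds show that the two claims fail. This reopens the basic question about the model: what can a player guarantee against the best fixed action? One can either ask for a fraction of the benchmark's gain or give the player more money. We settle both versions exactly, for an arbitrary family $\cS$ of admissible $K$-sets. With equal budgets, the best ratio is a combinatorial invariant $d(\cS)$ that does not depend on $\cm$ (Theorem~\ref{thm:ratio}). Regret of order $\sqrt B$ returns precisely when the budget is multiplied by a packing constant $\kappa$ (Theorem~\ref{thm:threshold}), which we evaluate in Theorem~\ref{thm:kappa}. Between these two budgets, the optimal high-probability guarantee is a straight line (Theorem~\ref{thm:frontier}).

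\subsection*{Related Work}
Budgeted bandits with stochastic costs and rewards are treated in \cite{Ding,BKS} and, with multiple plays, in \cite{Xia,ZT}. Most adversarial work assumes a horizon $T$ and a free ``null arm''. In that model, Immorlica et al.\ \cite{ISSS} proved that the optimal ratio against the best fixed distribution is $\Theta(\log T)$. Kesselheim and Singla \cite{KS} improved the dependence on the number of resources, and Castiglioni et al.\ \cite{CCK} obtained a constant ratio when $B=\Omega(T)$. Sublinear regret is possible against benchmarks that spend at a nearly even pace \cite{Braverman1,Braverman2}. A null arm lets the player wait for free. Here waiting drains the budget, and a small early expense can cost the player exactly the rounds in which all the reward lies. A related impossibility for games with variable stage duration is due to Mannor and Shimkin \cite{MS}.

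The result closest to Theorem~\ref{thm:ratio} is also in \cite{ISSS}. For single plays with a horizon, the ratio against the best fixed arm is $\Omega(N)$, so committing to a random arm is optimal up to a constant. The result closest to Theorem~\ref{thm:threshold} is by Sarkar et al.\ \cite{Sarkar}, who obtain $\sqrt T$-type regret over a fixed horizon while spending $O(B\log T)+\tilde O(\sqrt T)$. Our factor $\kappa$ does not grow with $B$ and is the smallest possible. Giving an online algorithm more resources than its benchmark goes back to \cite{ST}.

We borrow several tools. The invariant $d(\cS)$ is the Grundy covering number of a hypergraph \cite{Bresar}, and it resembles the eluder dimension \cite{RVR}. We use the smoothing view of follow-the-perturbed-leader \cite{KV,ALST}, applied to potentials that are neither convex nor concave. We also use entropic mirror descent for semi-bandits \cite{ABL} with implicit exploration \cite{Kocak,Neu}. The steeply rising rewards in our lower bounds come from one-way trading \cite{ElYaniv} and \cite{ISSS}.

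\section{Main Results}
We first define the game, then treat equal budgets (Section~\ref{sec:equal}) and enlarged budgets (Section~\ref{sec:large}). Table~\ref{tab} compares the results with earlier statements. The theorems are proved in Section~\ref{sec:proofs}, and three technical lemmas are proved in the appendix.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Algorithm & Budget & Guarantee & Lower Bound & Authors\\
\midrule
\texttt{Exp3.M.B} & $B$ & regret $\tilde O(\sqrt{NB})$ (claimed) & & \cite{ZT}\\
\texttt{EXP3.BwK} ($K=1$) & $B$ & regret $\tilde O(\sqrt{NB})$ (claimed) & & \cite{Rangi}\\
Random arm ($K=1$, horizon) & $B$ & ratio $N$ & $\Omega(N)$ & \cite{ISSS}\\
\midrule
\texttt{FPL.M.B} & $B$ & ratio $d(\cS)$ & $d(\cS)$ & This paper\\
\texttt{Mix.M.B} & $\alpha B$ & ratio $\frac{\kappa-1}{\alpha-1}$, high prob. & $\frac{\kappa-1}{\alpha-1}$ & This paper\\
\texttt{Elim.M.B} & $\kappa B$ & regret $\tilde O(\sqrt{NB})$, high prob. & $\Omega(B)$ if $\alpha<\kappa$ & This paper\\
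\bottomrule
\end{tabular}
\caption{Guarantees against the best fixed action with budget $B$, for fixed $\cm$.}
\label{tab}
\end{table}

Let $\cS$ be a family of at least two $K$-element subsets of $[N]$, called \emph{actions}, such that every arm lies in some action. The setting of \cite{ZT} is the family of all $K$-sets. For $x\in\mathbb R^N$ write $x(a)=\sum_{i\in a}x_i$, and let $\one_a$ be the indicator vector of $a$. Fix $0<\cm<1$ and $B\ge K$.

An adversary chooses rewards $r_t\in[0,1]^N$ and costs $c_t\in[\cm,1]^N$ for $t\ge1$. Unless stated otherwise it is oblivious, meaning that it fixes them in advance. In round $t$ the player selects $a_t\in\cS$ and observes $r_{t,i}$ and $c_{t,i}$ for $i\in a_t$. The player has budget $\alpha B$ with $\alpha\ge1$, and the game ends at the first round that the player cannot pay for. With $C_t=c_1+\dots+c_t$, the gains of the player and of the best fixed action are
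\[
G=\sum_t r_t(a_t)\,\one\Big[\sum_{s\le t}c_s(a_s)\le\alpha B\Big],
\qquad
\Gm=\max_{a\in\cS}\sum_t r_t(a)\,\one[C_t(a)\le B].
\]
We write $a^\ast$ for a maximizer and $T=\lfloor B/(K\cm)\rfloor$ for the largest number of rounds that budget $B$ can pay for.

An algorithm is \emph{$\rho$-competitive} if $\Gm-\rho\,\E[G]\le o(B)$ uniformly over all sequences, as $B\to\infty$ with $\cS$, $\cm$ and $\alpha$ fixed. Sublinear regret is the case $\rho=1$. Constants in $\Omega(B)$ may depend on all parameters other than $B$, but not on the algorithm.

\subsection{Equal Budgets}\label{sec:equal}
Let $\alpha=1$. A sequence of actions $b_1,\dots,b_k$ is \emph{legal} if every $b_j$ contains an arm outside $b_1\cup\dots\cup b_{j-1}$. For $\cB\subseteq\cS$, let $d(\cB)$ be the greatest length of a legal sequence in $\cB$, and put $d=d(\cS)$. Clearly $2\le d\le N-K+1$.

Committing to a random action is $|\cS|$-competitive. Guessing one arm of $a^\ast$ and completing it as cheaply as possible suggests the ratio $N$. To reach $d$, which can be much smaller, our algorithm commits to a random \emph{cost level}. For $j\in[d]$ and $x\in\mathbb R^N$ define
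\begin{equation}\label{eq:W}
W_j(x)=\min_{b_1,\dots,b_j\text{ legal}}\ \max_{l\le j}x(b_l)
=\min\big\{v:\ d(\{a\in\cS:x(a)\le v\})\ge j\big\}.
\end{equation}
Call $x$ \emph{generic} if the numbers $x(a)$, $a\in\cS$, are distinct. Almost every $x$ is generic. The \emph{$j$-th leader} $A_j(x)$ is then the unique action with $x(A_j(x))=W_j(x)$. The first leader is the cheapest action. Algorithm~\ref{alg:fpl} follows a perturbed $J$-th leader of the estimated cumulative costs.

\begin{algorithm}[h]
\caption{\texttt{FPL.M.B}}\label{alg:fpl}
\textbf{Initialize:} $\gamma=\min\{1,N(KT)^{-1/3}\}$, $\sigma=\sqrt{NT/\gamma}$, $\hat C_0=0$. Draw $J$ uniformly from $[d]$.
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$ until the budget runs out}
\STATE Draw $Z_t\sim\mathcal N(0,\sigma^2I_N)$ and set $x_t=\hat C_{t-1}+Z_t$.
\STATE With probability $\gamma$, \emph{explore}: draw $i\in[N]$ uniformly, play an action containing $i$, and set $\hat c_t=(N/\gamma)\,c_{t,i}\one_{\{i\}}$.
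\STATE Otherwise play $A_J(x_t)$ and set $\hat c_t=0$.
\STATE $\hat C_t\gets\hat C_{t-1}+\hat c_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ratio}
For every $\cS$ and every $\cm<1$, the optimal competitive ratio with budget $B$ is exactly $d(\cS)$. More precisely:
\begin{enumerate}
\item[(i)] With an absolute implied constant, \texttt{FPL.M.B} satisfies
\[
d\cdot\E[G]\ \ge\ \Gm-O\Big(N\cm^{-5/3}B^{2/3}\sqrt{\log(eT)}\Big).
\]
\item[(ii)] If $\rho<d$, every algorithm has $\Gm-\rho\,\E[G]=\Omega(B)$ on some sequence. This holds even if the algorithm knows all costs in advance and sees $r_t$ before choosing $a_t$.
\end{enumerate}
\end{theorem}

Observing rewards is therefore of no help for the worst-case ratio. Since $d\ge2$, part (ii) with $\rho=1$ contradicts Theorems~2 and~5 of \cite{ZT} and the adversarial regret bounds of \cite{Rangi}. The invariant is easy to compute for the usual action families.

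\begin{proposition}\label{prop:d}
If $\cS$ consists of all $K$-sets, or of the bases of a matroid of rank $K$, then $d=N-K+1$. If the convex hull of $\{\one_a:a\in\cS\}$ has the form $\{x\ge0:Hx=y\}$, then $d$ is its dimension plus one.
\end{proposition}

The optimal ratio is thus $|E|-|V|+2$ for the spanning trees of a connected graph and for the source--sink paths of a layered network. It is $(K-1)^2+1$ for assignments of $K$ workers to $K$ tasks. When all $K$-sets are admissible, $A_j(x)$ consists of the $K-1$ smallest coordinates of $x$ and the $(K-1+j)$-th smallest, so a round of \texttt{FPL.M.B} takes one sort.

Theorem~\ref{thm:ratio} is specific to a single budget. Suppose that every arm charges two costs in $[\cm,1]$, each against its own budget $B$, and that play stops when either budget is exceeded. Then nothing beats a random fixed action.

\begin{proposition}\label{prop:two}
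With two budgets, the optimal competitive ratio is exactly $|\cS|$.
\end{proposition}

\subsection{Enlarged Budgets}\label{sec:large}
We next ask how much money is needed to match the benchmark in full. A \emph{schedule} is a finite list of pairs $(a_k,g_k)$, where $a_k\in\cS$ and $g_k$ is a positive multiple of a vector in $[\cm,1]^N$, such that $(g_1+\dots+g_k)(a_k)\le1$ for every $k$. Define
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\cS,\cm)=\sup_{\text{schedules}}\ \sum_k g_k(a_k).
\end{equation}
In units of $B$, this is the most one can spend while only playing actions that, had they been played from the start, would still be within budget.

\subsubsection*{The Threshold for Sublinear Regret}
Algorithm~\ref{alg:elim} maximizes reward and uses costs only to discard actions. It does not need to estimate costs, because it charges $\cm$ for every cost it has not seen. We write $\mathrm{KL}(u,w)=\sum_i(u_i\log(u_i/w_i)-u_i+w_i)$. For $\delta\in(0,1)$ put
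\[
L=\log(N/\delta),\qquad \eta=\sqrt{\frac{2KL}{NT}},\qquad
\Gamma=2\sqrt{\frac{2NBL}{\cm}}+NL+\frac K{\cm}.
\]

\begin{algorithm}[h]
\caption{\texttt{Elim.M.B} with reference budget $B'$}\label{alg:elim}
\textbf{Initialize:} $w_{1,i}=K/N$ for $i\in[N]$, $\underline C_0=0$.
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE $\cS_t\gets\{a\in\cS:\underline C_{t-1}(a)\le B'-K\}$. If $\cS_t=\emptyset$, play arbitrarily from now on.
\STATE Let $p_t$ minimize $\mathrm{KL}(\cdot,w_t)$ over the convex hull of $\{\one_a:a\in\cS_t\}$.\label{l:first}
\STATE Play a random $a_t\in\cS_t$ with $\E[\one_{a_t}]=p_t$. The losses are $\ell_{t,i}=1-r_{t,i}$.
\STATE $\hat\ell_{t,i}\gets \ell_{t,i}\one[i\in a_t]/(p_{t,i}+\eta/2)$ and $w_{t+1,i}\gets p_{t,i}\exp(-\eta\hat\ell_{t,i})$.\label{l:last}
\STATE $\underline C_t\gets\underline C_{t-1}+\underline c_t$, where $\underline c_{t,i}=c_{t,i}$ for $i\in a_t$ and $\underline c_{t,i}=\cm$ otherwise.
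\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:threshold}
Sublinear regret is achievable with budget $\alpha B$ if and only if $\alpha\ge\kappa$. More precisely:
\begin{enumerate}
\item[(i)] If $\alpha\ge\kappa$, then \texttt{Elim.M.B} with $B'=B$ has $\Gm-G\le\Gamma$ with probability at least $1-\delta$, even against an adversary that adapts to past rounds.
\item[(ii)] If $\rho<\kappa/\alpha$, every algorithm has $\Gm-\rho\,\E[G]=\Omega(B)$ on some sequence, even with the information allowed in Theorem~\ref{thm:ratio}(ii).
\end{enumerate}
\end{theorem}

For all $K$-sets with $K\le N/2$ and large $B$, no budget improves the rate in (i) by more than a logarithmic factor. Indeed, if all costs equal $\cm$ and all rewards vanish after round $T$, the game is an ordinary semi-bandit problem, whose minimax regret is $\Omega(\sqrt{KNT})$ \cite{TopRank,ZLW}.

\subsubsection*{The Value of the Threshold}
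Put $h=K\cm+1-\cm$ and $q=(1-\cm)/h$.

\begin{theorem}\label{thm:kappa}
For every $\cS$,
\begin{equation}\label{eq:sandwich}
\sum_{l=0}^{d-1}q^l\ \le\ \kappa\ \le\ \sum_{l=0}^{d-1}(1-\cm)^l .
\end{equation}
In particular $\kappa\to d$ as $\cm\to0$, and $\kappa=(1-(1-\cm)^N)/\cm$ for single plays. If $\cS$ consists of all $K$-sets, let $n=N-K$, $m=\min\{K,n\}$ and $\theta=(1-\cm)/(K\cm)$. Then
\begin{equation}\label{eq:three}
\tfrac18\min\{m\theta,\sqrt{n\theta},n\}\ \le\ \kappa-1\ \le\ \min\{m\theta,\sqrt{n\theta},n\}.
\end{equation}
\end{theorem}

So $d$ is also the smallest budget factor that restores sublinear regret for every $\cm$. Bound \eqref{eq:three} describes the effect of the number of plays. For $K\le N/2$ and $\cm\le1/2$, the threshold has order $\min\{1/\cm,\sqrt{N/(K\cm)},N\}$. With many arms, it falls from about $1/\cm$ for a single play to about $1/\sqrt{\cm}$ when half of the arms are played.

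\subsubsection*{High Probability Guarantees below the Threshold}
The guarantee of \texttt{FPL.M.B} is an average over the level $J$. We now determine what can be guaranteed in almost every run. For $1\le\alpha\le\kappa$ put
\[
f_\alpha=\frac{\alpha-1}{\kappa-1},\qquad B_0=B-4\kappa\Gamma .
\]
Algorithm \texttt{Mix.M.B} tosses an independent coin with bias $f_\alpha$ in each round and gives the round to one of two learners. Each learner sees only its own rounds.
\begin{itemize}
\item On heads it uses \texttt{Elim.M.B} with $B'=f_\alpha B_0+\Gamma+K$.
\item On tails it minimizes cost, using lines \ref{l:first}--\ref{l:last} of Algorithm~\ref{alg:elim} with $\cS_t=\cS$ and losses $\ell_t=c_t$.
\end{itemize}

\begin{theorem}\label{thm:frontier}
Let $1\le\alpha\le\kappa$.
\begin{enumerate}
\item[(i)] With probability at least $1-5\delta$, \texttt{Mix.M.B} has $G\ge f_\alpha\Gm-7\kappa\Gamma/\cm$, even against an adversary that adapts to past rounds.
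\item[(ii)] For every $f>f_\alpha$ there is $\varepsilon_0>0$ such that, for all large $B$, every algorithm has $\mathbb P(G\le f\Gm-\varepsilon_0B)\ge\varepsilon_0$ on some fixed sequence.
\end{enumerate}
\end{theorem}

In particular, with equal budgets no positive fraction of $\Gm$ can be secured with probability tending to one.

\section{Proofs}\label{sec:proofs}
Every round costs at least $K\cm$ and pays at most $K$. Hence, for every $\Delta\ge0$,
\begin{equation}\label{eq:trim}
\sum_t r_t(a^\ast)\,\one[C_t(a^\ast)\le B-\Delta]\ \ge\ \Gm-\Delta/\cm-K .
\end{equation}

\subsection*{Proof of Theorem \ref{thm:ratio}}
The upper bound rests on two lemmas. The first says that every action is covered by leaders that are no more expensive.

\begin{lemma}\label{lem:cover}
Let $x$ be generic and $i\in a\in\cS$. Then some $j\in[d]$ has $i\in A_j(x)$ and $W_j(x)\le x(a)$.
\end{lemma}
\begin{proof}
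Let $b$ minimize $x(b)$ among the actions containing $i$, and let $\cB=\{b'\in\cS:x(b')<x(b)\}$. No action of $\cB$ contains $i$, so $b$ can be appended to every legal sequence in $\cB$. With $j=d(\cB)+1$ we thus have $d(\cB)<j\le d(\cB\cup\{b\})$. By \eqref{eq:W}, $W_j(x)=x(b)\le x(a)$, and so $A_j(x)=b$.
\end{proof}

The estimates $\hat C_t$ use exploration rounds only, so they do not depend on $J$. We may therefore run $d$ copies of the algorithm, one for each value of $J$, with the same exploration draws and the same perturbations. Let all copies continue for $T$ rounds regardless of the budget. Let $P_j(t)$ be the total cost of copy $j$ in the first $t$ rounds, and $G_j$ its reward over the rounds with $P_j(t)\le B$. Then $d\,\E[G]=\E\sum_jG_j$.

The second lemma says that a copy pays about the cumulative cost of its current leader, however often that leader has changed.

\begin{lemma}\label{lem:track}
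Suppose $\gamma<1$. There is a random variable $\Delta\ge0$ with $\E[\Delta]=O(N(KT)^{2/3}\sqrt{\log(eT)})$ such that, for all $j\in[d]$, $t\le T$ and $a\in\cS$,
\[
W_j(x_t)\le x_t(a)\quad\Longrightarrow\quad P_j(t)\le C_t(a)+\Delta .
\]
\end{lemma}

\paragraph{Part (i).}
If $\gamma=1$, then $\Gm\le KT\le N(KT)^{2/3}$ and there is nothing to prove. Otherwise consider a round without exploration in which $C_t(a^\ast)\le B-\Delta$. By Lemma~\ref{lem:cover}, every arm of $a^\ast$ is played by some copy $j$ with $W_j(x_t)\le x_t(a^\ast)$. By Lemma~\ref{lem:track}, that copy can pay for the round. Together the copies therefore collect at least $r_t(a^\ast)$. There are $\gamma T$ exploration rounds in expectation, so \eqref{eq:trim} gives
\[
d\,\E[G]\ \ge\ \Gm-\E[\Delta]/\cm-K-K\gamma T .
\]
Since $K\gamma T=N(KT)^{2/3}$ and $KT\le B/\cm$, the claim follows.

\paragraph{Part (ii).}
Reverse a longest legal sequence. This gives actions $b_1,\dots,b_d$ and arms $i_k\in b_k$ with $i_k\notin b_l$ for all $l>k$. Put $B_k=q^{k-1}B$, and let $\lambda\in(0,1)$ be a small constant.

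The sequence has $d$ consecutive phases, and phase $k$ lasts $T_k=\lfloor B_k/h\rfloor$ rounds. During phase $k$, arm $i_k$ costs $1$ and pays $\lambda^{d-k}$. All other costs are $\cm$ and all other rewards are $0$. The \emph{$k$-th truncation} has the same costs, but its rewards vanish after phase $k$.

Note that $K\cm/h=1-q$ and $\sum_{l<k}(1-q)B_l=B-B_k$. Action $b_k$ avoids $i_1,\dots,i_{k-1}$, so it spends at most $B-B_k$ before phase $k$ and at most $B_k$ during it. On the $k$-th truncation, therefore, $\Gm\ge\lambda^{d-k}(B_k/h-1)$.

Run the algorithm on the full sequence. Let $y_k$ count the paid rounds of phase $k$ in which it plays $i_k$, and put $\varphi_k=hy_k/B_k$. If $l$ is the last phase with $y_l>0$, then all earlier rounds were paid for, so
\[
\sum_{k<l}\big(K\cm T_k+(1-\cm)y_k\big)+hy_l\le B .
\]
Here $K\cm T_k\ge(1-q)B_k-K$, and $(1-\cm)y_k=\varphi_kB_{k+1}\ge\varphi_kB_l$ for $k<l$. It follows that $B_l\sum_k\varphi_k\le B_l+dK$. Thus $\sum_k\varphi_k\le1+dK/B_d$ in every run, and some $k$ has $\E[\varphi_k]\le1/d+K/B_d$.

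On the $k$-th truncation the algorithm behaves identically up to the end of phase $k$. Earlier phases pay at most $\lambda^{d-k+1}$ per round, so $G\le\lambda^{d-k}(\varphi_kB_k/h+\lambda T)$. Hence
\[
\Gm-\rho\,\E[G]\ \ge\ \lambda^{d-k}\Big[\Big(1-\frac\rho d\Big)\frac{q^{d-1}B}h-\frac{\rho\lambda B}{K\cm}-1-\frac{\rho K}{hq^{d-1}}\Big],
\]
which is $\Omega(B)$ once $\lambda$ is small enough. \qed

\subsection*{Proof of Proposition \ref{prop:d}}
Fix a basis $b$ of the matroid. Each of the $N-K$ other arms lies in some basis, so it can be exchanged for an element of $b$. Listing $b$ and then these $N-K$ bases gives a legal sequence of the maximal length $N-K+1$.

For the second claim, the indicator vectors of a legal sequence are linearly independent, so $d$ is at most the dimension plus one. Conversely, take a maximal chain $F_0\subset F_1\subset\cdots$ of nonempty faces, and choose a vertex of each face that is not in the preceding face. Every face is obtained by setting some coordinates to zero. Each chosen vertex is therefore positive in a coordinate that vanishes on the preceding face, and the sequence is legal. \qed

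\subsection*{Proof of Proposition \ref{prop:two}}
A uniformly random fixed action is $|\cS|$-competitive. For the converse, put $\bar c=(1+\cm)/2$. Choose a generic $w\in[0,1-\bar c]^N$, and let $\beta>0$ be the smallest gap between two of the values $w(a)$. Let $T_1=\lfloor(1-\varepsilon)B/(2K\bar c)\rfloor$, and draw $b\in\cS$ uniformly.

In the first $T_1$ rounds, arm $i$ costs $(\bar c+w_i,\ \bar c-w_i)$. In the next $T_1$ rounds, every arm costs $(\bar c-w(b)/K,\ \bar c+w(b)/K)$. These rounds pay nothing. Afterwards every arm costs $(\bar c,\bar c)$ and pays $1$.

Action $b$ uses both budgets equally over the first $2T_1$ rounds, and so earns $R=K(\lfloor B/(K\bar c)\rfloor-2T_1)=\Omega(B)$. No player earns more, because the two costs of a round always sum to $2K\bar c$. A player who earns anything must satisfy
\[
\Big|\sum_{t\le T_1}w(a_t)-T_1w(b)\Big|\le B-2T_1K\bar c\le\varepsilon B+2K .
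\]
For small $\varepsilon$ and large $B$, the right side is less than $\beta T_1/2$, so at most one $b$ satisfies this inequality. The first $T_1$ rounds are independent of $b$. Hence $\E[G]\le R/|\cS|$ for some $b$. \qed

\subsection*{Proof of Theorem \ref{thm:threshold}}
Part (i) uses a standard regret bound, which remains valid when the action family shrinks.

\begin{lemma}\label{lem:md}
Run lines \ref{l:first}--\ref{l:last} of Algorithm~\ref{alg:elim} with nonempty families $\cS_1\supseteq\cS_2\supseteq\cdots$ and losses $\ell_t\in[0,1]^N$, where $\cS_t$ and $\ell_t$ are fixed before $a_t$ is drawn. With probability at least $1-\delta$, for all $\tau\le T$ reached by the run and all $a\in\cS_\tau$,
\[
\sum_{t\le\tau}\big(\ell_t(a_t)-\ell_t(a)\big)\le2\sqrt{2KNTL}+NL\le\Gamma-K/\cm .
\]
\end{lemma}

Part (ii) uses a normal form for schedules, in which one action always has the minimum cost. A \emph{reduced schedule} consists of an action $a^\circ$ and finitely many triples $(b_k,u_k,s_k)$. Here $b_k\in\cS$, $u_k>0$ is a duration, and $s_k\in[0,1-\cm]^N$ is a surcharge supported on $b_k\setminus a^\circ$. We require
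\begin{equation}\label{eq:reduced}
\sum_{l\le k}u_l\big(K\cm+s_l(b_k)\big)\le1\qquad\text{for every }k .
\end{equation}
Its \emph{value} is $V=\sum_kv_k$, where $v_k=u_ks_k(b_k)$.

\begin{lemma}\label{lem:reduced}
The supremum of the values of reduced schedules is $\kappa-1$.
\end{lemma}

\paragraph{Part (i).}
While $\cS_t\ne\emptyset$, we have $\underline C_t(a_t)\le B'$. The pairs $(a_t,\underline c_t/B')$ thus form a schedule. Since $\underline c_t(a_t)=c_t(a_t)$, it follows that
\begin{equation}\label{eq:spend}
\sum_{t:\ \cS_t\ne\emptyset}c_t(a_t)\le\kappa B' .
\end{equation}
For $B'=B$, the player can pay for all these rounds. There are at most $T$ of them, because $tK\cm\le\underline C_t(a_t)\le B$.

Let $\tau$ be the last round with $a^\ast\in\cS_\tau$. Then $C_\tau(a^\ast)\ge\underline C_\tau(a^\ast)>B-K$, so $a^\ast$ earns at most $K/\cm$ after round $\tau$. All actions have $K$ arms, so differences of losses equal differences of rewards. Lemma~\ref{lem:md} now gives $\Gm-G\le\Gamma$.

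\paragraph{Part (ii).}
Take a reduced schedule with $M$ steps and value $V>0$ close to $\kappa-1$. Delete the steps with $v_k=0$. Then \eqref{eq:reduced} gives $K\cm\sum_ku_k<1$. Fix small constants $\lambda\in(0,1)$ and $0<\varepsilon<1-K\cm\sum_ku_k$.

For $k\le M$, phase $k$ lasts $\lfloor u_kB\rfloor$ rounds, in which arm $i$ costs $\cm+s_{k,i}$ and pays $\lambda^{M+1-k}s_{k,i}$. All later costs are $\cm$. Phase $M+1$ consists of the last $\lfloor\varepsilon T\rfloor$ rounds up to $T$, in which every arm pays $1$. For large $B$ it begins after phase $M$ has ended. All other rewards are $0$. Define the $k$-th truncation as before, and put $v_{M+1}=\varepsilon/\cm$.

Run the algorithm on the full sequence. For $k\le M$, let $y_k$ be the sum of $s_k(a_t)$ over the paid rounds of phase $k$. Let $y_{M+1}\le v_{M+1}B$ be the reward collected in phase $M+1$. If $y_{M+1}>0$, the player has paid for at least $(1-\varepsilon)(T+1)$ rounds. Hence, in every run,
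\begin{equation}\label{eq:key}
(1-\varepsilon)B\cdot\one[y_{M+1}>0]+\sum_{k\le M}y_k\le\alpha B .
\end{equation}
By \eqref{eq:reduced}, action $b_k$ can pay for phases $1,\dots,k$, and $a^\circ$ can pay for all $T$ rounds. With the same random seed, the $k$-th truncation therefore has
\begin{equation}\label{eq:trunc}
\Gm\ge\lambda^{M+1-k}(v_kB-2K),\qquad G\le\lambda^{M+1-k}(y_k+\lambda B/\cm).
\end{equation}

Choose $f'$ with $\alpha/\kappa<f'<1/\rho$, and choose $V$ and $\varepsilon$ so that $f'(1-\varepsilon+V)>\alpha$. Suppose that $\E[y_k]\ge f'v_kB$ for all $k\le M+1$. Then $\mathbb P(y_{M+1}>0)\ge f'$, and the left side of \eqref{eq:key} has expectation above $\alpha B$, which is impossible. So $\E[y_k]<f'v_kB$ for some $k$. On that truncation,
\[
\Gm-\rho\,\E[G]\ge\lambda^{M+1-k}\big[(1-\rho f')v_kB-\rho\lambda B/\cm-2K\big],
\]
which is $\Omega(B)$ for small $\lambda$. \qed

\subsection*{Proof of Theorem \ref{thm:kappa}}
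By Lemma~\ref{lem:reduced}, it suffices to bound the values of reduced schedules. Write $t_k=u_1+\dots+u_k$.

\paragraph{Bound \eqref{eq:sandwich}.}
Take $b_k$ and $i_k$ from the proof of Theorem~\ref{thm:ratio}(ii), and let $a^\circ=b_d$. For $k<d$ put $u_k=q^{k-1}/h$ and $s_k=(1-\cm)\one_{\{i_k\}}$. Then \eqref{eq:reduced} holds with equality and $v_k=q^k$. This proves the lower bound.

For the upper bound, take any reduced schedule. Mark step $k$ if $b_k$ contains an arm that lies neither in $a^\circ$ nor in a later $b_l$. The action $a^\circ$, followed by the marked actions in reverse order, is a legal sequence. So at most $d-1$ steps are marked. Assign each nonzero amount $u_ls_{l,i}$ to the last step $k$ with $i\in b_k$. This step is marked and satisfies $k\ge l$.

Let $Y_j$ be the total assigned to the first $j$ marked steps, and let $k$ be the $j$-th marked step. By \eqref{eq:reduced}, $Y_j-Y_{j-1}\le1-K\cm t_k$. All of $Y_j$ arises in steps up to $k$, so $Y_j\le K(1-\cm)t_k$. Eliminating $t_k$ gives $Y_j\le(1-\cm)(1+Y_{j-1})$. As $Y_0=0$, we obtain $V\le\sum_{l=1}^{d-1}(1-\cm)^l$.

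For $K=1$ we have $q=1-\cm$ and $d=N$, so the two bounds coincide. As $\cm\to0$, both tend to $d$.

\paragraph{Bound \eqref{eq:three}.}
We have just shown that $V\le d-1=n$. Also $|b_k\setminus a^\circ|\le m$ and $\sum_ku_k\le1/(K\cm)$, so $V\le m\theta$.

For the third bound, put $x^k=\sum_{l\le k}u_ls_l$. The increment $x^k-x^{k-1}$ is supported on $b_k$, and its entries are at most $(1-\cm)u_k$. By \eqref{eq:reduced},
\[
\|x^k\|_2^2-\|x^{k-1}\|_2^2\le2(1-\cm)u_k\,x^k(b_k)\le2(1-\cm)u_k(1-K\cm t_k).
\]
The right sides sum to at most $2(1-\cm)\int_0^{1/(K\cm)}(1-K\cm t)\,dt=\theta$. The final vector has at most $n$ nonzero entries, and they sum to $V$. Cauchy--Schwarz gives $V\le\sqrt{n\theta}$.

For the lower bound, put $z=\min\{m,\lceil\sqrt{n/\theta}\,\rceil\}$ and $M=\lfloor n/z\rfloor\ge n/(2z)$. Fix $a^\circ$ and $M$ disjoint groups of $z$ arms outside it. Let $b_k$ consist of the $k$-th group and $K-z$ arms of $a^\circ$. Let $s_k$ equal $1-\cm$ on that group, and give every step the duration
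\[
u=\min\Big\{\frac1{2z(1-\cm)},\ \frac1{2MK\cm}\Big\}.
\]
The base costs and the surcharges each contribute at most $1/2$ to \eqref{eq:reduced}. The value is $\min\{M/2,z\theta/2\}\ge\min\{n/(4z),z\theta/2\}$. Finally, $z\theta\ge\min\{m\theta,\sqrt{n\theta}\}$, and $z\le\max\{1,2\sqrt{n/\theta}\}$ gives $n/z\ge\min\{n,\sqrt{n\theta}/2\}$. \qed

\subsection*{Proof of Theorem \ref{thm:frontier}}
\paragraph{Part (i).}
If $B_0\le0$, then $\Gm\le B/\cm\le4\kappa\Gamma/\cm$ and the claim is trivial. Otherwise let the algorithm run for $T$ rounds regardless of the budget, and let $\xi_t$ indicate heads. By the maximal Azuma--Hoeffding inequality and a union bound, with probability at least $1-3\delta$ we have, for all $i$ and all $\tau\le T$,
\[
\Big|\sum_{t\le\tau}(\xi_t-f_\alpha)c_{t,i}\Big|\le\sqrt{TL/2},
\qquad
\sum_{t\le\tau}(f_\alpha-\xi_t)r_{t,i}\le\sqrt{TL/2}.
\]
For an action, these deviations are at most $K\sqrt{TL/2}\le\Gamma$. Assume also that Lemma~\ref{lem:md} holds for both learners. The total failure probability is at most $5\delta$.

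Let $\tau\ge0$ be the last round with $C_\tau(a^\ast)\le B_0$. Up to $\tau$, action $a^\ast$ costs at most $f_\alpha B_0+\Gamma=B'-K$ on the heads rounds, so it is not discarded. By \eqref{eq:spend}, the player spends at most $\kappa B'$ on those rounds. On the tails rounds the player spends at most $\Gamma$ more than $a^\ast$ does, and hence at most $(1-f_\alpha)B_0+2\Gamma$. Since $\kappa f_\alpha+1-f_\alpha=\alpha$ and $K\le\Gamma$, the total is at most $\alpha B_0+4\kappa\Gamma\le\alpha B$.

The player therefore pays for the first $\tau$ rounds. Counting only the heads rounds and using \eqref{eq:trim},
\[
G\ge\sum_{t\le\tau}\xi_tr_t(a^\ast)-\Gamma
\ge f_\alpha\sum_{t\le\tau}r_t(a^\ast)-2\Gamma
\ge f_\alpha\Gm-\frac{4\kappa\Gamma}{\cm}-K-2\Gamma
\ge f_\alpha\Gm-\frac{7\kappa\Gamma}{\cm}.
\]

\paragraph{Part (ii).}
Use the sequences from the proof of Theorem~\ref{thm:threshold}(ii). Choose $f'\in(f_\alpha,f)$, and choose $V$ and $\varepsilon$ so that $1-\varepsilon+f'V>\alpha$. By \eqref{eq:key}, every run has some $k\le M+1$ with $y_k<f'v_kB$. One fixed $k$ therefore has this property with probability at least $1/(M+1)$. On that event and on the $k$-th truncation, \eqref{eq:trunc} gives
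\[
f\Gm-G\ge\lambda^{M+1-k}\big[(f-f')v_kB-\lambda B/\cm-2fK\big],
\]
which is $\Omega(B)$ for small $\lambda$. \qed

\section{Discussion and Conclusion}
Two numbers govern the adversarial budgeted bandit with multiple plays. The Grundy covering number $d$ is the optimal ratio when the player and the benchmark have the same budget. The packing constant $\kappa\le d$ is the budget factor at which square-root regret becomes possible, and it also determines the best high-probability guarantee for every smaller budget. Both lower bounds survive when costs are known in advance, so the difficulty lies in not knowing when the rewards will come.

Our statements of exactness concern $B\to\infty$ with $\cS$ and $\cm$ fixed. The constants in the linear lower bounds decay exponentially in the number of phases, so better guarantees may be available at moderate budgets. We also make no claim about running time, except for \texttt{FPL.M.B} on all $K$-sets.

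Two questions remain open. One is whether the additive term in Theorem~\ref{thm:ratio} can be lowered from $B^{2/3}$ to $\sqrt B$ while keeping the ratio exactly $d$. The other is the exact ratio in expectation for $1<\alpha<\kappa$. Our theorems place it between $\kappa/\alpha$ and $\min\{d,(\kappa-1)/(\alpha-1)\}$, which differ by a factor of at most $2$ when $\alpha\ge2$.

\appendix
\section{Proofs for Equal Budgets}

\subsection*{Proof of Lemma \ref{lem:track}}
Write $\|x\|_\cS=\max_{a\in\cS}|x(a)|$, so that $\|x\|_\cS\le\sqrt K\|x\|_2$. By \eqref{eq:W}, $W_j(0)=0$ and $|W_j(x)-W_j(y)|\le\|x-y\|_\cS$. Near a generic $x$ the order of the actions is constant, so $\nabla W_j(x)=\one_{A_j(x)}$.

\paragraph{Smoothing.}
Let $Z\sim\mathcal N(0,\sigma^2I_N)$, $\Phi_j(x)=\E\,W_j(x+Z)$ and $\zeta=\E\|Z\|_\cS$. Then $|\Phi_j-W_j|\le\zeta$. Differentiating first $W_j$ and then the Gaussian density gives
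\[
\partial_i\Phi_j(x)=\mathbb P\big(i\in A_j(x+Z)\big),
\qquad
|\partial_i^2\Phi_j(x)|=\sigma^{-2}\big|\E\big[Z_i\one[i\in A_j(x+Z)]\big]\big|\le1/\sigma .
\]
Put $p^j_t=\nabla\Phi_j(\hat C_{t-1})$. Its entries lie in $[0,1]$ and sum to $K$. Let $\nu$ be the number of exploration rounds up to $T$. The vector $\hat c_t$ vanishes outside these rounds, and in each of them it has one nonzero entry, of size at most $N/\gamma$. Taylor's theorem and telescoping give
\begin{equation}\label{eq:taylor}
\sum_{s\le t}\langle p^j_s,\hat c_s\rangle
\le\Phi_j(\hat C_t)-\Phi_j(0)+\frac{\nu N^2}{2\gamma^2\sigma}
\le W_j(\hat C_t)+2\zeta+\frac{\nu N^2}{2\gamma^2\sigma}.
\end{equation}

\paragraph{The implication.}
Define
\[
X_j(t)=\sum_{s\le t}\big(c_s(A_j(x_s))-\langle p^j_s,\hat c_s\rangle\big),
\]
and, with maxima over $j\in[d]$ and $t\le T$,
\[
X=\max|X_j(t)|,\qquad D=\max\|\hat C_t-C_t\|_\cS,\qquad Y=\max\|Z_t\|_\cS .
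\]
Copy $j$ plays $A_j(x_s)$ except in exploration rounds, which cost at most $K$ each. By \eqref{eq:taylor},
\[
P_j(t)\le W_j(C_t)+D+2\zeta+X+\nu\Big(K+\frac{N^2}{2\gamma^2\sigma}\Big).
\]
Moreover $\|x_t-C_t\|_\cS\le D+Y+K$. So $W_j(x_t)\le x_t(a)$ implies $W_j(C_t)\le C_t(a)+2(D+Y+K)$. The implication of the lemma therefore holds with
\[
\Delta=X+3D+2Y+2\zeta+2K+\nu\Big(K+\frac{N^2}{2\gamma^2\sigma}\Big).
\]

\paragraph{The expectation.}
Put $Q=N^{3/2}\sqrt{T/\gamma}$. Since $\gamma=N(KT)^{-1/3}$, we have $Q\le N(KT)^{2/3}$.

Given the past, $c_s(A_j(x_s))$ and $\langle p^j_s,\hat c_s\rangle$ are nonnegative and both have mean $\langle p^j_s,c_s\rangle$. Hence $X_j$ is a martingale, and its increments have second moment at most $K^2+NK/\gamma\le2NK/\gamma$. Doob's $L^2$ inequality, summed over $j$, gives $\E[X]\le\sqrt{8dNKT/\gamma}\le3Q$.

Likewise $\hat C_t-C_t$ is a vector martingale and $\E\|\hat c_t\|_2^2\le N^2/\gamma$. Thus $\E[D]\le2\sqrt{KTN^2/\gamma}\le2Q$.

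Each $Z_t(a)$ is a centered Gaussian with variance $K\sigma^2$, and $2|\cS|\le2^N$. The usual bound on Gaussian maxima gives
\[
\zeta\le\E[Y]\le\sigma\sqrt{2K(N+\log T)}\le Q\sqrt{2\log(eT)} .
\]
Finally $\E[\nu]=\gamma T$, so the last term of $\Delta$ has expectation $K\gamma T+Q/2\le\frac32N(KT)^{2/3}$. Adding these bounds proves the lemma. \qed

\section{Proofs for Enlarged Budgets}

\subsection*{Proof of Lemma \ref{lem:md}}
We follow \cite{ABL,Neu}. By induction, $w_t$ and $p_t$ are positive on every arm used by $\cS_t$, because $u\log u$ has derivative $-\infty$ at $0$. Let $a\in\cS_\tau$ and $t\le\tau$. Then $a\in\cS_t$, so the Pythagorean inequality gives $\mathrm{KL}(\one_a,p_t)\le\mathrm{KL}(\one_a,w_t)$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $p_{t,i}\hat\ell_{t,i}\le1$,
\[
\mathrm{KL}(\one_a,w_{t+1})-\mathrm{KL}(\one_a,p_t)
\le\eta\hat\ell_t(a)-\eta\langle p_t,\hat\ell_t\rangle+\frac{\eta^2}2\sum_i\hat\ell_{t,i}.
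\]
We also have $\ell_t(a_t)=\langle p_t,\hat\ell_t\rangle+\frac\eta2\sum_i\hat\ell_{t,i}$ and $\mathrm{KL}(\one_a,w_1)=K\log(N/K)\le KL$. Summing over $t$ yields
\begin{equation}\label{eq:md}
\sum_{t\le\tau}\ell_t(a_t)\le\sum_{t\le\tau}\hat\ell_t(a)+\frac{KL}\eta+\eta\sum_{t\le\tau}\sum_i\hat\ell_{t,i}.
\end{equation}

If $p_{t,i}>0$, put $z=\eta\ell_{t,i}\one[i\in a_t]/p_{t,i}$. Then $\eta\hat\ell_{t,i}\le z/(1+z/2)\le\log(1+z)$. The conditional expectation of $\exp(\eta\hat\ell_{t,i})$ is therefore at most $1+\eta\ell_{t,i}\le\exp(\eta\ell_{t,i})$. The same bound is trivial if $p_{t,i}=0$. By Ville's inequality and a union bound over the arms, with probability at least $1-\delta$,
\[
\sum_{t\le\tau}\hat\ell_{t,i}\le\sum_{t\le\tau}\ell_{t,i}+L/\eta\qquad\text{for all $i$ and $\tau$}.
\]
Substituting into \eqref{eq:md} bounds the regret by $2KL/\eta+\eta NT+NL=2\sqrt{2KNTL}+NL$. The last inequality of the lemma follows from $KT\le B/\cm$. \qed

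\subsection*{Proof of Lemma \ref{lem:reduced}}
Take a reduced schedule of value $V$. The pairs $\big(b_k,\ u_k(\cm\one_{[N]}+s_k)\big)$ form a schedule by \eqref{eq:reduced}. If the total duration is less than $1/(K\cm)$, append the pair $(a^\circ,\ u\cm\one_{[N]})$, where $u$ is the missing duration. This is allowed because no surcharge falls on $a^\circ$. The sum in \eqref{eq:kappa} now equals $1+V$, so $\kappa\ge1+V$.

Conversely, take a schedule $(a_k,g_k)_{k\le M}$, and write $g_k=u_k(\cm\one_{[N]}+s'_k)$ with $s'_k\in[0,1-\cm]^N$. Put $a^\circ=a_M$ and $b_k=a_k$. Let $s_k$ agree with $s'_k$ on $a_k\setminus a^\circ$ and vanish elsewhere. Since $s_k\le s'_k$, condition \eqref{eq:reduced} holds. Moreover,
\[
g_k(a_k)=u_k\big(K\cm+s'_k(a_k\cap a^\circ)\big)+v_k\le g_k(a^\circ)+v_k .
\]
The last constraint of the schedule says that $\sum_kg_k(a^\circ)\le1$. Hence $\sum_kg_k(a_k)\le1+V$. \qed

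\end{document}
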